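# Results on sample-optimal learning and the number of stages

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the dynamic sampling model of Linial, Mansour and Rivest, a learner draws examples in stages and is not told the size $n$ of the target concept. We ask how many stages are needed if the expected number of examples is to be $O(n)$, as it would be if $n$ were known. Doubling the sample takes $\Theta(\log n)$ stages. We show that doubling is not optimal for finite unions of intervals, and that the answer for this class is
$$\Big(\frac23+o(1)\Big)\frac{\ln n}{\ln\ln n}.$$
The constant $2/3$ does not depend on the accuracy, the confidence, or the constant in $O(n)$. With $O(n\ln^a n)$ examples it becomes $1/(a+3/2)$. We also show that the answer is $\Theta(\log\log n)$ when the distribution is known to be uniform, and that doubling is optimal for regions under the graph of a polynomial.

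## 1 Introduction

### 1.1 Learning in Stages

A learner receives independent examples from an unknown distribution $P$, labeled $\pm1$ by an unknown target $T$ from a concept class. For every $P$ and $T$ it must output, with probability at least $1-\delta$, a hypothesis of error at most $\epsilon$. Throughout, $\epsilon,\delta\in(0,1/2)$ are fixed, and learners may be randomized.

In a *stage* the learner chooses a number, which may depend on everything it has seen, and receives that many new examples. We write $S$ for the number of stages and $N$ for the total number of examples.

We study two classes from Linial, Mansour and Rivest [13]. The class $\mathcal C_{FI}$ consists of the finite unions of subintervals of $[0,1]$. A target has size at most $n$ if it is a union of at most $n$ intervals. The class $\mathcal C_{PR}$ consists of the regions $y\le p(x)$ of the plane, where $p$ is a polynomial. A target has size at most $n$ if $p$ has degree less than $n$.

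**Definition 1.1** *A learner has* overhead $a\ge0$ *if there is a constant $A$ such that $\mathbf E N\le A\,n(1+\ln n)^a$ for every $n\ge1$, every target of size at most $n$, and every $P$. It is* sample-optimal *if it has overhead $0$.*

For both classes, order $n$ examples are necessary even when $n$ is known. Our question is how few stages a sample-optimal learner can use.

### 1.2 Previous Results about Stages and Sample Size

Learners that try larger and larger guesses for $n$ appear in [2, 11, 13]. The closest result to ours is in [13]: if $N$ must be polynomial in $n$ on every run, then $\mathcal C_{FI}$ takes $\Theta(\log\log n)$ stages. The upper bound squares the guess at each stage, so it may draw about $n^2$ examples. The lower bound observes that $m$ examples are always consistent with a target of size $m$.

The same observation shows that a bound $N\le An$ on every run forces $\Omega(\log n)$ stages. It does not settle the question for the expected sample size, which is the usual cost in sequential analysis and was studied for pac-learning by Schuurmans and Greiner [15]. A sample can be consistent with a small target and still be very unlikely under every small target. Haghtalab, Montasser and Qiao [10] study a different tradeoff between rounds and examples, in which the learner chooses among several distributions.

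Work on unseen species shows that a sample can reveal structure beyond its own size. Good and Toulmin [9] extrapolate from $m$ observations to $2m$, and later methods reach order $m\log m$ [14, 16, 17]. Ferreira Pinto and Harms [8] obtain lower bounds of that order on the size of a support. We borrow the use of Chebyshev-type polynomials of logarithmic degree from Wu and Yang [17].

These methods count repeated observations. A learner of intervals cannot tell whether two neighboring positive examples lie in the same interval. Ferreira Pinto and Harms [7] isolate this difficulty by a Ramsey argument, following [5], and we use that argument too. Distribution-free testing of $n$ intervals needs $\Omega(n/\log n)$ examples [3], and a recent paper [4] reports that no tester with $o(n)$ queries is known. For a known distribution, Balcan, Blais, Blum and Yang [1] test with $O(\sqrt n)$ examples by measuring noise sensitivity. Inequality (1) and the estimator of Section 4.1 adapt their idea.

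### 1.3 Our contributions

We determine the tradeoff for $\mathcal C_{FI}$, including the leading constant. Put
$$s_a(n)=\frac{1}{a+3/2}\cdot\frac{\ln n}{\ln\ln n}.$$

**Theorem 1.1** *Let $a\ge0$.*

1. *Some learner for $\mathcal C_{FI}$ with overhead $a$ satisfies $S\le(1+o(1))s_a(n)$ with probability $1-o(1)$, uniformly over all $P$ and all targets of size at most $n$. For $a=0$ it has $\mathbf EN=O((n+\ln(1/\delta))/\epsilon)$, with an absolute constant.*
2. *For every learner for $\mathcal C_{FI}$ with overhead $a$, and every $n$, there are a distribution and a target of size at most $n$ on which $S\ge(1-o(1))s_a(n)$ with probability at least $1-\delta-o(1)$.*

The sample bound in part 1 has the order of the lower bound of [6] for static sampling with $n$ known. Part 2 allows arbitrary hypotheses.

The theorem says that a sample-optimal learner can typically multiply its sample size by about $(\ln n)^{3/2}$ per stage, and by no more. One factor $\ln n$ comes from extrapolation. The remaining $\sqrt{\ln n}$ appears only when all stages are considered together. To obstruct extrapolation at one scale, the target must spend part of its Fourier mass at that scale, and it has only one unit of mass for all the scales.

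Sections 2 and 3 prove the two parts. Section 4 shows that the answer changes if the distribution is known or if the class is $\mathcal C_{PR}$. Throughout, $L=\ln n$, asymptotic notation refers to $n\to\infty$ unless another variable is indicated, and $C$ denotes an absolute constant that may change from line to line.

## 2 The idea of looking ahead

At each stage our learner computes a statistically reliable lower bound on $n$. It then asks for as many examples as that bound justifies.

### 2.1 The spectrum of a target

Generate an instance as $P^{-1}(U)$, where $P^{-1}$ is the quantile function and $U$ is uniform on $(0,1)$. Let $f(u)$ be the label of $P^{-1}(u)$, and put $f=0$ outside $(0,1)$. Then $f$ changes sign at most $2n$ times. The learner does not see $U$, but sorting the examples by instance or by $U$ gives the same sequence of labels.

By Plancherel's theorem there is a symmetric probability measure $\sigma$ on the real line with
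$$R(x):=\int f(u)f(u+x)\,du=\int e^{i\xi x}\,d\sigma(\xi).$$
For $x\ge0$ we have $1-R(x)\le x+2\cdot 2nx\le5nx$. The first term accounts for $u+x\ge1$, and the second for a sign change between $u$ and $u+x$. For $\Gamma$ exponential with rate $t$, define
$$g(t)=\mathbf E[1-R(\Gamma)]=\int\frac{\xi^2}{t^2+\xi^2}\,d\sigma(\xi).$$
The function $g$ is decreasing, and
$$g(t)\le 5n/t,\qquad \sigma(|\xi|\ge t)\le 2g(t)\le10n/t. \tag{1}$$

A *Poisson sample of rate $m$* is a sample whose size is Poisson with mean $m$. Its values of $U$ form a Poisson process $\Pi$ on $(0,1)$. We use two standard facts [12]. The Mecke formula states, for integrable $\phi$, that
$$\mathbf E\sum_{u\in\Pi}\phi(u,\Pi)=m\int_0^1\mathbf E\,\phi(u,\Pi\cup\{u\})\,du.$$
The Poincaré inequality states, for square-integrable $Z$, that
$$\operatorname{Var}Z\le m\int_0^1\mathbf E\big(Z(\Pi\cup\{u\})-Z(\Pi)\big)^2du. \tag{2}$$

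The *neighbor rule* of a sample gives $x$ the label of the rightmost example at or to the left of $x$, or $-1$ if there is none. This hypothesis belongs to $\mathcal C_{FI}$.

**Lemma 2.1** *The neighbor rule of a Poisson sample of rate $m$ has expected error at most $g(m)$.*

**Proof:** Extend the Poisson process to the whole line, and let $u-\Gamma$ be its last point before $u$. If $P^{-1}(u)$ occurs in the sample, the rule is correct there. Otherwise the rule predicts $f(u-\Gamma)$ whenever this value is nonzero. In all cases the indicator of an error is at most $1-f(u)f(u-\Gamma)$. Integrate over $u$ and $\Gamma$. □

### 2.2 What a sample reveals about the spectrum

For a given $m$, put $v=v(\xi)=m^2/(m^2+\xi^2)$.

**Lemma 2.2** *Let $p$ be a real polynomial of degree $d\le(\ln m)/10$ with $|p|\le1$ on $[0,1]$. From a Poisson sample of rate $m$ one can estimate $\int p(v)\,d\sigma$ to within $m^{-1/8}$, with failure probability at most $Cm^{-1/4}$.*

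**Proof:** Let $Y_1,Y_2,\dots$ be the sorted labels, and let $Z_k=\sum_iY_iY_{i+k}$. Let $\Gamma_k$ be a sum of $k$ independent exponentials of rate $m$. By the Mecke formula,
$$\mathbf EZ_k=m\,\mathbf ER(\Gamma_k)=m\int w^k\,d\sigma,\qquad w=\frac m{m-i\xi}.$$
Inserting a point removes at most $k$ terms of $Z_k$ and creates at most $k+1$. So (2) gives $\operatorname{Var}Z_k\le(2k+1)^2m$.

We can write $2w-1=e^{i\theta}$, and then $v=(1+\cos\theta)/2$. Hence $p(v)=\sum_{j\le d}b_j\cos j\theta$, with real Fourier coefficients $|b_j|\le2$. Expand $\sum_jb_j(2w-1)^j=\sum_kc_kw^k$, so that $\sum_k|c_k|\le3^{d+1}$. The estimate $\sum_kc_kZ_k/m$ is unbiased. Its standard deviation is at most $3^{d+1}(2d+1)/\sqrt m\le Cm^{-1/4}$. Apply Chebyshev's inequality. □

Assume $m\ge e^{20}$, and let $D$ be the largest odd integer not exceeding $(\ln m)/20$. Define a polynomial $r$ of degree $(D-1)/2$ by
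$$r(\sin^2\varphi)=\frac{\sin D\varphi}{D\sin\varphi}.$$
(Its fourth power is the Jackson kernel.) On $[0,1]$ we have $|r(v)|\le\min(1,1/(D\sqrt v))$. If $v\le D^{-2}$, we may take $0\le D\varphi\le\pi/2$, which gives $r(v)\ge2/\pi>1/2$. Put
$$\alpha=\int r(v)^4d\sigma,\qquad\beta=\int v\,r(v)^4d\sigma,\qquad W=\frac1{D^2}+\int\min\Big(\frac{\xi^2}{(mD)^2},\frac{(mD)^2}{\xi^2}\Big)d\sigma .$$
Lemma 2.2 lets us estimate $\alpha$ and $\beta$. Roughly, $\alpha$ is the mass of $\sigma$ above the frequency $mD$, and $W$ is the mass near that frequency.

**Lemma 2.3**

1. *If $\alpha\ge4\beta>0$, then $m\sqrt{\alpha/\beta}\le40n/\alpha$.*
2. *For all $t>0$, $g(t)\le16\alpha+(mD/t)^2$.*
3. *$\beta\le W/D^2$.*

**Proof:** For part 1, Markov's inequality for the measure $r(v)^4d\sigma$ gives $\sigma(v\le2\beta/\alpha)\ge\alpha/2$. On this set,
$$\xi^2/m^2\ge\alpha/(2\beta)-1\ge\alpha/(4\beta).$$
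Now apply (1) with $t=(m/2)\sqrt{\alpha/\beta}$.

For part 2, $|\xi|\ge mD$ implies $v\le D^{-2}$, so $\sigma(|\xi|\ge mD)\le16\alpha$. The other frequencies contribute at most $(mD/t)^2$ to $g(t)$.

For part 3, we have $D^2v\,r(v)^4\le\min(D^2v,1/(D^2v))$. Also $D^2v\le(mD)^2/\xi^2$ and $1/(D^2v)=D^{-2}+\xi^2/(mD)^2$. □

### 2.3 The learner

Let $\gamma=\epsilon/200$, and let $c_0\ge e^{20}$ be a sufficiently large constant depending only on $a$.

**Algorithm "Look-Ahead-Learner":**

1. Let $m=\max(c_0,\frac8\epsilon\ln\frac2\delta)$.
2. In one stage, draw three independent samples: two Poisson samples of rate $m$, and a test sample of size $\lceil m\rceil$.
3. If the neighbor rule of the first sample errs on at most a fraction $\epsilon/2$ of the test sample, output it and halt.
4. From the second sample compute the estimates $\hat\alpha,\hat\beta$ of Lemma 2.2. Let $\alpha^-=\hat\alpha-m^{-1/8}$ and $\beta^+=\hat\beta+m^{-1/8}$. If $\alpha^-\ge\gamma$ and $\alpha^-\ge4\beta^+>0$, let
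$$J=m(\ln m)^a\min\big(D^2,\sqrt{\alpha^-/\beta^+}\big).$$
Otherwise let $J=0$.
5. Replace $m$ by $m'=\max(2m,J)$ and go to step 2.

A subscript $i$ denotes the value of a quantity in stage $i$. A stage is *accurate* if both estimates are within $m^{-1/8}$. The next two theorems prove part 1 of Theorem 1.1.

**Theorem 2.1** **Look-Ahead-Learner** *pac-learns $\mathcal C_{FI}$, and $\mathbf EN\le C(m_1+b^*)$, where $b=40n/\gamma$ and $b^*=b(\ln b)^a$.*

**Proof:** By the Chernoff bound, a hypothesis of error greater than $\epsilon$ passes the test in stage $i$ with probability at most $e^{-\epsilon m_i/8}\le(\delta/2)^i$. These bounds sum to at most $\delta$.

By Lemma 2.1 and Markov's inequality, given the past,
$$\Pr[\text{the stage does not halt}]\le2g(m)/\epsilon\le10n/(\epsilon m). \tag{3}$$
Given $m$, this event is independent of $m'$.

Suppose that a stage is accurate and $J>0$. Then $\alpha\ge\alpha^-\ge\gamma$ and $\beta\le\beta^+$. Also $\beta>0$, because $\alpha>0$ and $v>0$. Lemma 2.3(1) gives $m\le m\sqrt{\alpha^-/\beta^+}\le b$, and therefore $J\le b^*$.

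In every stage $m'\le m(\ln m)^{a+2}$. Thus, for $c_0$ large, Lemma 2.2 shows that inaccurate outcomes contribute at most $m$ to the conditional expectation of $m'$.

We now bound $\mathbf E\sum_im_i$, the sum being over the stages that are executed. The values $m_i\le b^*$ sum to at most $2b^*$. Consider the first value above $b^*$. It is either $m_1$, or the result of an accurate stage and hence at most $2b^*$, or the result of an inaccurate stage. The last case contributes at most $\mathbf E\sum_{m_i\le b^*}m_i\le2b^*$ in expectation.

Once $m>b^*$, the conditional expectation of $m'$ is at most $3m$, and by (3) the learner continues with probability less than $1/6$. The later terms therefore at least halve in expectation. Altogether,
$$\mathbf E\sum_im_i\le2b^*+2(m_1+4b^*).$$
Stage $i$ draws at most $4m_i$ examples in conditional expectation. □

**Theorem 2.2** *With probability $1-o(1)$,* **Look-Ahead-Learner** *uses at most $(1+o(1))s_a(n)$ stages.*

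**Proof:** Continue the sequence $m_i$ forever by ignoring step 3. It depends only on the second samples.

The numbers $m_iD_i$ at least double at each stage. So for each $\xi$, the integrands in the definitions of the $W_i$ sum to at most $8/3$. Also $D_i\ge i/C$. Hence
$$\sum_iW_i\le C. \tag{4}$$

Call stage $i$ *early* if $\ln m_i<L/(\ln L)^2$, and *late* otherwise. There are $o(L/\ln L)$ early stages. The failure probabilities in Lemma 2.2 decrease geometrically, so with probability $1-o(1)$ all late stages are accurate. Fix second samples for which this holds.

Consider a late stage with $\alpha_i\ge2\gamma$. Since $D_i^{-2}\le W_i\le2$, Lemma 2.3(3) gives, for large $n$,
$$\alpha_i^-\ge\gamma,\qquad0<\beta_i^+\le2W_i/D_i^2\le\gamma/4.$$
Thus $J_i>0$, and
$$m_i(\ln m_i)^aD_i\sqrt{\gamma/(2W_i)}\le m_{i+1}\le2b^*. \tag{5}$$
In particular, there is a first late stage $j$ with $\alpha_j<2\gamma$.

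Let $k$ be the number of late stages before $j$. In each of them, $\ln\ln m_i$ and $\ln D_i$ are at least $(1-o(1))\ln L$. Suppose $k\ge L/(\ln L)^2$. By (4) and the inequality of arithmetic and geometric means, the product of their $W_i$ is at most $(C/k)^k$. Multiplying the inequalities (5) gives
$$(1+o(1))L\ \ge\ k(a+1-o(1))\ln L+\frac k2\ln\frac kC\ \ge\ k\Big(a+\frac32-o(1)\Big)\ln L .$$
So in every case $k\le(1+o(1))s_a(n)$.

Finally, $\ln m_j=O(L)$, so $D_j=O(L)$. After $O(\ln L)$ more stages we have $m\ge m_jD_j/\sqrt\gamma$. Lemma 2.3(2), applied to stage $j$, then gives $g(m)\le33\gamma$. By (3), each further stage halts with probability at least $1/2$. Another $\lceil\ln L\rceil$ stages suffice with probability $1-o(1)$. □

## 3 The limit of looking ahead

We construct one random target that is hard at all scales simultaneously. For every $m$ between $L$ and $n/L^2$, a sample of size $m$ cannot distinguish it from a random target of size $mL^{3/2+o(1)}$.

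### 3.1 Counting stages

Let $E(m,m')$ be the event that some stage begins with at most $m$ examples drawn and ends with more than $m'$, where $m'\ge m$. View the examples as an infinite stream. Then this event is determined by the first $m$ examples and the learner's coins.

**Lemma 3.1** *Let $(P,T)$ be random and let $m_0<\dots<m_k$ be integers. Suppose $\Pr[E(m_{i-1},m_i)]\le p$ for every $i$. Then $S\ge(1-\sqrt p)k$ with probability at least $\Pr[N>m_k]-\sqrt p$.*

**Proof:** By Markov's inequality, at most $\sqrt p\,k$ of the events occur, except with probability $\sqrt p$. If $N>m_k$ and $E(m_{i-1},m_i)$ does not occur, then some stage ends with a total in $(m_{i-1},m_i]$. These ranges are disjoint. □

### 3.2 Alternating processes

Let $\pi$ be a distribution on $[0,\infty)$, not concentrated at $0$, with Laplace transform $\psi$. Cover $[0,\infty)$ by consecutive half-open segments whose lengths are drawn independently from $\pi$. Give the first segment a fair random sign, and let the signs alternate. We call the resulting function $F$ an *alternating process*.

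Choose $\tau$ independently and uniformly from $[1,2]$, and put $f(u)=F(\tau u)$ on $[0,1]$. The *$m$-word* of the process lists the values of $f$ at $m$ independent uniform points, from left to right. Its distribution includes the randomness of $f$.

Define
$$\Phi(s)=\frac{1-\psi(s)}{1+\psi(s)},\qquad\Omega_m=\{s\in\mathbb C:|s-m|\le m\}.$$
We have $\Phi(0)=0$, and $|\psi|<1$ on the rest of $\Omega_m$. So $\operatorname{Re}\Phi\ge0$ on $\Omega_m$. The next lemma says that the $m$-word essentially depends only on $\Phi$ restricted to $\Omega_m$, and only *up to a constant factor*.

**Lemma 3.2** *Suppose that two alternating processes, with functions $\Phi$ and $\tilde\Phi$, satisfy*
$$\left|\frac{\Phi(s)}{\Phi(\rho)}-\frac{\tilde\Phi(s)}{\tilde\Phi(\rho)}\right|\le\zeta\qquad\text{for all }s\in\Omega_m,\ \rho\in[m/2,m].$$
*Then their $m$-words are within $2m^2\zeta+Cm^{-1/2}$ in total variation.*

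**Proof:** Read $F$ at the points of a Poisson process of rate $\rho\in[m/2,m]$ on $[0,\infty)$. The numbers of points in the segments are independent, with generating function $\psi(s)$, where $s=\rho(1-z)$. A segment is empty with probability $q=\psi(\rho)$. The count in an occupied segment has generating function $H=(\psi(s)-q)/(1-q)$.

Two successive occupied segments have the same sign exactly when an odd number of empty segments separates them. This has probability $p=q/(1+q)$. The maximal runs of equal labels therefore have independent lengths, with generating function
$$\frac{(1-p)H}{1-pH}=\frac{\psi(s)-q}{1-q\psi(s)}=\frac{1-y}{1+y},\qquad y=\frac{\Phi(s)}{\Phi(\rho)}.$$
The sign of the first run is fair and independent of these lengths.

For $|z|\le1$ we have $s\in\Omega_m$ and $\operatorname{Re}y\ge0$. The map $y\mapsto(1-y)/(1+y)$ is 2-Lipschitz on this half-plane. By Cauchy's estimate, the two processes give each run length probabilities that differ by at most $2\zeta$. The first $m$ labels are determined by the first sign and the first $m$ run lengths, each truncated at $m$. So the two distributions of the first $m$ labels are within $2m^2\zeta$.

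Now take $\rho=m/\tau$. Point number $m+1$ lies at $\tau\Gamma/m$, where $\Gamma$ is a sum of $m+1$ independent exponentials of rate 1. The first $m$ points, divided by this value, are the order statistics of $m$ uniform points and are independent of $(\tau,\Gamma)$. Thus the first $m$ labels form the $m$-word with $\tau\Gamma/m$ in place of $\tau$. The total variation distance between these two scale factors is at most $C\,\mathbf E|\Gamma/m-1|\le Cm^{-1/2}$. □

### 3.3 A target that looks simple at every scale

Put $\eta=1/(L\ln L)$ and $m^*=\lfloor n/L^2\rfloor$. Let $\mu$ be the measure with an atom of mass $n$ at the point $n$ and density $\eta$ on $(0,n)$.

Cover $[0,\infty)$ by independent *cells*. Each cell chooses a rate $t$ from the distribution $\mu/((1+\eta)n)$, has an exponential length of rate $t$, and receives an independent fair sign. Merging adjacent cells of equal sign gives an alternating process, which we call the *hard process*.

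A segment consists of $j$ cells with probability $2^{-j}$. If $\chi$ is the Laplace transform of a cell length, it follows that $\psi=\chi/(2-\chi)$ and $\Phi=1-\chi$. So $\Phi$ is a constant multiple of
$$B(s)=\int\frac s{s+t}\,d\mu(t)=\int_0^\infty(1-e^{-s\lambda})\big(n^2e^{-n\lambda}+\nu(\lambda)\big)\,d\lambda,$$
where
$$\nu(\lambda)=\eta\int_0^nte^{-t\lambda}dt\ \ge\ \frac\eta6\min(n^2,\lambda^{-2}). \tag{6}$$

**Lemma 3.3** *For each integer $m\in[L,m^*]$ there is an alternating process with the following properties, uniformly in $m$.*

1. *Its $m$-word is within $o(1)$ in total variation of the $m$-word of the hard process.*
2. *With probability $1-o(1)$, at most $Cm(L\ln L)^{3/2}$ of its segments cover $[0,2]$.*

**Proof:** Put $M=10mL$ and $h=c\sqrt\eta/M$, where $c>0$ is a small absolute constant. For large $n$ we have $M\le n$.

We look for a segment length with Laplace transform $e^{-h\tilde B}$, for which $\tilde\Phi=\tanh(h\tilde B/2)$. This would be proportional to $B$ if $\tilde B$ were equal to $B+G(B)$, where
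$$G(z)=\frac2h\operatorname{artanh}\frac{hz}2-z=\frac{h^2z^3}{12}+\cdots.$$
From the power series,
$$|G^{(j)}(z)|\le Ch^2|z|^{3-j}\qquad(|z|\le1/h,\ j=0,1,2). \tag{7}$$
The absence of a quadratic term is what allows $hM$ to be of order $\sqrt\eta$.

We need the equality only on $\Omega_m$, so we cut the correction off. Define
$$\kappa(z)=1-\Big(\frac z{1+z}\Big)^2e^{-1/z},\qquad B_0(s)=B(s)\,\kappa(s/M)^2,$$
$$\Delta(s)=G(B_0(s)),\qquad\tilde B=B+\Delta,$$
with $B_0(0)=0$.

*Step 1: the size of $\Delta$.* Let $\operatorname{Re}s\ge0$, $s\ne0$, $x=|s|/M$ and $j\in\{0,1,2\}$. Since $|s+t|\ge\max(|s|,t)$, differentiating under the integral gives
$$|s^jB^{(j)}(s)|\le4\int\frac{|s|\,d\mu(t)}{|s|+t}\le4|s|\Big(1+\eta\ln\Big(1+\frac n{|s|}\Big)\Big)\le C\big(|s|+|s|^{1/2}\big). \tag{8}$$
The last inequality uses $\ln(1+n/|s|)\le L+|s|^{-1/2}$. The right side is at most $CM(x+x^{1/2})$.

For $\operatorname{Re}z\ge0$ and $z\neq0$ we have $|z^j\kappa^{(j)}(z)|\le C/(1+|z|)$. When $|z|\le2$, this follows by differentiating and using $|e^{-1/z}|\le1$. When $|z|\ge2$, it holds because $\kappa$ is analytic on $|z|>1$, including infinity, and vanishes at infinity. Consequently,
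$$|s^jB_0^{(j)}(s)|\le CM\omega(x),\qquad\omega(x)=x^{1/2}(1+x)^{-3/2}.$$
In particular $|B_0|\le1/h$ if $c$ is small, so $\Delta$ is well defined. By (7) and the chain rule,
$$|s^j\Delta^{(j)}(s)|\le Ch^2M^3\omega(x)^3.$$

Thus $\Delta$ is analytic on the open right half-plane and continuous on its closure. It is $O(|s|^{-3})$ at infinity, and both $\Delta$ and $\Delta'$ tend to $0$ at zero and at infinity. Since $\omega^3$ and $\omega^3/x^2$ are integrable on $(0,\infty)$,
$$\int|\Delta(i\xi)|\,d\xi\le Ch^2M^4,\qquad\int|\Delta''(i\xi)|\,d\xi\le Ch^2M^2. \tag{9}$$

*Step 2: $e^{-h\tilde B}$ is the transform of a distribution.* Define
$$w(\lambda)=-\frac1{2\pi}\int\Delta(i\xi)e^{i\xi\lambda}\,d\xi.$$
This function is real, because $\Delta(\bar s)=\overline{\Delta(s)}$. It vanishes for $\lambda<0$, as one sees by closing the contour in the right half-plane. Bounding the integral directly, and also after two integrations by parts, we get from (9)
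$$|w(\lambda)|\le Ch^2M^2\min(M^2,\lambda^{-2})=Cc^2\eta\min(M^2,\lambda^{-2}).$$
By (6), we can fix $c$ so that $|w|\le\nu$.

Fourier inversion gives $\int_0^\infty w(\lambda)e^{-s\lambda}d\lambda=-\Delta(s)$ on the imaginary axis. Both sides are bounded, continuous on the closed right half-plane and analytic inside, so they agree throughout. Taking $s=0$ shows that $\int w=0$. Therefore
$$\tilde B(s)=\int_0^\infty(1-e^{-s\lambda})\big(n^2e^{-n\lambda}+\nu(\lambda)+w(\lambda)\big)\,d\lambda. \tag{10}$$
The density in (10) is nonnegative and integrable. So $e^{-h\tilde B}$ is the Laplace transform of a compound Poisson distribution. We take the alternating process with this distribution of segment lengths.

*Step 3: the words are close.* For nonzero $s\in\Omega_m$ we have $\operatorname{Re}(1/s)\ge1/(2m)$, and so $|e^{-M/s}|\le n^{-5}$. By (8), $|B|\le Cm=o(1/h)$ on $\Omega_m$. Hence $B_0=B+O(mn^{-5})$ there, and (7) gives
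$$\tilde B=\frac2h\operatorname{artanh}\frac{hB}2+O(mn^{-5}).$$
Since $\tanh$ is Lipschitz near $0$, it follows that $(2/h)\tilde\Phi=B+O(mn^{-5})$ on $\Omega_m$. For $\rho\in[m/2,m]$ we have $B(\rho)\ge n\rho/(n+\rho)\ge m/4$. So Lemma 3.2 applies with $\zeta=O(n^{-5})$, which proves property 1.

*Step 4: there are few segments.* Since $\nu+w\ge0$, equation (10) gives $\tilde B(1)\ge n/(n+1)\ge1/2$. The probability that $j$ segments have total length at most 2 is thus at most $e^{2-jh/2}$. Take $j=\lceil(\ln L)/h\rceil\le Cm(L\ln L)^{3/2}$. □

### 3.4 From processes to concepts

Let $Q=n^3$, and let $P$ be uniform on points $x_1<\dots<x_Q$ of $[0,1]$, to be chosen below. Given $f$, let $T_f$ be a smallest union of intervals that contains $x_i$ exactly when $f(i/Q)=1$. Its size is at most the number of segments needed to cover $[0,2]$.

**Lemma 3.4** *Let $f$ come from the hard process. With probability $1-o(1)$, at most $3n$ cells cover $[0,2]$. For every choice of the points $x_i$, every pac-learner run on $(P,T_f)$ has $\Pr[N>m^*]\ge1-\delta-o(1)$.*

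**Proof:** Call a cell *short* if its rate is $n$. With probability $1-o(1)$ the following three statements hold.

- The first $3n$ cells cover $[0,2]$. Indeed, each length stochastically dominates an exponential of rate $n$.
- The short cells among them have length at most $2L/n$. This fails with probability at most $3n\cdot n^{-2}$.
- The others cover a part of $[0,2]$ of length $o(1)$. Indeed, its expected length is at most $3\eta\int_0^n\min(2,1/t)\,dt=O(1/\ln L)$.

Fix such cells, the value of $\tau$, and the first $m^*$ instances. The *mass* of a cell is the fraction of indices $i$ for which it contains $\tau i/Q$. It exceeds the length of the cell within $[0,2]$ by at most $1/Q$. So each short cell has mass at most $3L/n$, and the short cells missed by the $m^*$ instances have total mass $1-o(1)$.

The signs of these cells are independent fair coins, even given the first $m^*$ examples and the learner's coins. If the learner halts within $m^*$ examples, its error on these cells has conditional mean $1/2-o(1)$ and variance at most $3L/n$. Since $\epsilon<1/2$, the probability that $N\le m^*$ and the error is at most $\epsilon$ is $o(1)$. The error exceeds $\epsilon$ with probability at most $\delta$. □

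**Proof of Theorem 1.1, part 2:** Fix a learner with overhead $a$, and put $\Lambda=\lceil L^{a+3/2}(\ln L)^2\rceil$.

We first choose the points $x_i$. For a set $X$ of $m$ points and a word $y\in\{\pm1\}^m$, label $X$ from left to right by $y$ and present these examples in uniformly random order. Let $p_m(X,y)$ be the resulting probability of $E(m,\Lambda m)$. Color the $m$-subsets of $\{1-1/j:j\ge1\}$ by the vectors $(\lfloor np_m(X,y)\rfloor)_y$. There are finitely many colors. Apply the infinite Ramsey theorem successively for $m=1,\dots,m^*$, and take $Q$ points of the resulting set. On subsets of these points, $p_m(X,y)$ is within $1/n$ of a number $p_m(y)\in[0,1]$ that does not depend on $X$.

Fix $m\in[L,m^*]$, and let $f$ come either from the hard process or from the process of Lemma 3.3. In both cases $f$ has at most $3n$ sign changes with probability $1-o(1)$. Generate each instance as $x_{\lceil QU\rceil}$, with $U$ uniform. For such an $f$, with probability $1-O(1/n)$ the first $m$ instances are distinct and each has label $f(U)$. Thus, for either process,
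$$\Pr[E(m,\Lambda m)]=\mathbf E\,p_m(m\text{-word})+o(1).$$
By Lemma 3.3(1), the two probabilities differ by $o(1)$.

Under the process of Lemma 3.3, the target has size at most $n'=Cm(L\ln L)^{3/2}\le n$ with probability $1-o(1)$. By the overhead assumption and Markov's inequality,
$$\Pr[E(m,\Lambda m)]\le\Pr[N>\Lambda m]\le\frac{An'(1+L)^a}{\Lambda m}+o(1)=o(1).$$
So $\Pr[E(m,\Lambda m)]=o(1)$ under the hard process too, uniformly in $m$.

Apply Lemma 3.1 to those numbers $m_i=\lceil L\rceil\Lambda^i$ that do not exceed $m^*$. Here $k=(1-o(1))L/\ln\Lambda=(1-o(1))s_a(n)$. Together with Lemma 3.4, this shows that with probability at least $1-\delta-o(1)$ the target has size at most $3n$ and $S\ge(1-o(1))s_a(n)$. By averaging, some fixed target of size at most $3n$ achieves this probability. Replacing $n$ by $\lfloor n/3\rfloor$ completes the proof. □

## 4 Two other answers

### 4.1 A known distribution

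The lower bound of [13] is proved for the uniform distribution. If the learner knows that $P$ is uniform, then $O(\log\log n)$ stages are compatible with an optimal sample size.

**Theorem 4.1** *Restrict $P$ to be uniform on $[0,1]$. Then some sample-optimal learner for $\mathcal C_{FI}$ uses $O(\log\log n)$ stages with probability $1-o(1)$. Every sample-optimal learner uses $\Omega(\log\log n)$ stages on some target of size at most $n$, with probability at least $1-\delta-o(1)$.*

**Proof:** We change step 4 of **Look-Ahead-Learner**. The *candidates* are the numbers $t=2m,4m,8m,\dots$ not exceeding $m^{5/4}$. For each candidate, compute from the second sample
$$\hat g(t)=1-\frac1{m^2}\sum_{x_i<x_j}Y_iY_j\,te^{-t(x_j-x_i)}.$$
By the Mecke formula, this estimate of $g(t)$ is unbiased. The sum $\sum_jY_jte^{-t|x_j-u|}$ has mean at most $2m$ in absolute value and variance at most $mt$. So (2) gives $\operatorname{Var}\hat g(t)\le4/m+t/m^2$. Call the stage accurate if all its estimates are within $m^{-1/8}$. This fails with probability at most $Cm^{-1/2}\ln m$.

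A candidate *passes* if $\hat g(t)-m^{-1/8}\ge\gamma$. Let $J$ be the largest passing candidate, or $0$ if there is none. In an accurate stage, (1) gives $J\le5n/\gamma\le b$. Inaccurate outcomes again contribute at most $m$ to the expectation of $m'$. So the proof of Theorem 2.1 applies with $a=0$.

There are $O(\ln L)$ stages with $m<L$, and with probability $1-o(1)$ all the others are accurate. If the largest candidate passes in one of these, then $m^{5/4}/2\le m'\le b$. This can happen only $O(\ln L)$ times. If it fails, then $m'$ or $2m'$ is a failing candidate, so $g(2m')\le2\gamma$ for large $n$. By (3), the learner then halts within $O(\ln L)$ more stages with probability $1-o(1)$.

For the lower bound we use the random target of [13], which gives independent fair signs to $n$ equal subintervals. For $L\le m\le n^{1/3}$, compare it with the same construction on $m^3$ subintervals. In either case, $m$ instances fall in distinct subintervals except with probability at most $1/m$, and their labels are then independent fair coins. So under the first target,
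$$\Pr[E(m,m^4)]\le(2+A)/m=o(1).$$
The variance argument of Lemma 3.4 gives $\Pr[N>n^{1/3}]\ge1-\delta-o(1)$. Apply Lemma 3.1 to those numbers $\lceil L\rceil^{4^i}$ that do not exceed $n^{1/3}$, and fix a target by averaging. □

### 4.2 A class for which doubling is optimal

The concepts of size at most $n$ in $\mathcal C_{PR}$ have VC dimension $n$. So the learner of [13] for decomposable classes, with its guess doubled at each stage, uses $O(n)$ examples and $O(\log n)$ stages. Here looking ahead can save only a constant factor.

**Theorem 4.2** *Every sample-optimal learner for $\mathcal C_{PR}$ uses $\Omega(\log n)$ stages with probability at least $1/2$, for some distribution and some target of size at most $n$.*

**Proof:** Let $Z_0,\dots,Z_{n-1}$ be independent standard normal variables. We will choose $1=\zeta_0\ge\dots\ge\zeta_n>0$. For $1\le m\le n$ put $p_m(x)=\sum_{j<m}\zeta_jZ_jx^j$, and let $T_m$ be the region $y\le p_m(x)$. Let $P_m$ be the distribution of the point $(x,p_m(x)-\zeta_nY)$, where $x$ is uniform on $[0,1]$ and $Y$ is a fair sign. This point has label $Y$.

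Call $(x_i,p_m(x_i),Y_i)_{i\le m}$ the *ideal sample* of size $m$. Given distinct $x_1,\dots,x_m$, the vector $(p_m(x_i))_i$ is a nondegenerate Gaussian, because the Vandermonde matrix is invertible. A sample of size $m$ from $(P_m,T_m)$ or from $(P_n,T_n)$ is obtained by shifting this vector. The shift does not depend on $Z_0,\dots,Z_{m-1}$, and its coordinates are at most $\zeta_m(1+\sum_{j\ge m}|Z_j|)$ in absolute value.

By dominated convergence, the effect of this shift in total variation tends to $0$ with $\zeta_m$, uniformly in the later $\zeta_j$. Choose $\zeta_1,\dots,\zeta_n$ in turn so that, for every $m$, both samples are within $1/n$ of the ideal sample. Since $T_m$ has size at most $m$, under $(P_n,T_n)$ we get
$$\Pr[E(m,\Lambda m)]\le A/\Lambda+2/n\qquad\text{for all }m\le n\text{ and }\Lambda\ge1.$$

In the ideal sample of size $n$, the labels are fair coins independent of the points. So a hypothesis computed from the first $\lfloor n/2\rfloor$ examples errs on a fraction $1/2-o(1)$ of the others, with probability $1-o(1)$. The same then holds under $(P_n,T_n)$, where this fraction is within $o(1)$ of the true error with probability $1-o(1)$. Hence $\Pr[N>\lfloor n/2\rfloor]\ge1-\delta-o(1)$.

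Fix an integer $\Lambda\ge2$ with $\sqrt{A/\Lambda}<1/2-\delta$. Apply Lemma 3.1 to the powers of $\Lambda$ not exceeding $n/2$, and fix the $Z_j$ by averaging. □

## 5 Conclusions

A learner that does not know the number $n$ of intervals in its target can have optimal expected sample size while sampling only $(2/3+o(1))\ln n/\ln\ln n$ times, and it cannot sample less often. The classes $\mathcal C_{FI}$ and $\mathcal C_{PR}$ both have VC dimension $\Theta(n)$ at size $n$, yet the numbers of stages they need have different orders of growth. It would be interesting to find a parameter of a decomposable class that determines this number.
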